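\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{defini}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{them}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\nm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sh}{\hat{\Sigma}}

\begin{document}
\title{Learning the Partition of a Partitioned Markov Network\\ from $\Theta(m^{2/3})$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partitioned Markov network has two groups of variables that may be dense inside but are joined by few edges. Existing methods learn these edges when the groups are given. We determine how many samples are needed to find the groups themselves. Consider a well-conditioned Gaussian network on $m$ variables with two balanced, well-connected groups and a bounded number of cross-group edges at each variable. We prove that order $m^{2/3}$ samples are necessary and sufficient to assign all but a small fraction of the variables correctly. The cross-group edges may outweigh the edges inside the groups, and the latter may all be too weak to detect. The same samples screen all $2^m$ partitions for a sparse cut simultaneously. Our general procedure takes exponential time. When the cross-group edges have non-negligible marginal correlations, a polynomial-time spectral method attains the optimal rate up to a logarithmic factor.
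\end{abstract}

\section{Introduction}

A Markov Network (MN) records which pairs of random variables interact directly. A sparse MN on $m$ variables can be learned from about $\log m$ samples, while a dense Gaussian MN needs order $m$. \citet{liu} observed that many dense networks still have a sparse part worth learning. Their Partitioned Markov Network (PMN) has two groups of variables, with no restriction on the edges inside a group and few edges across. They estimate the cross-group edges from the ratio of the joint density to the product of the two marginals, at a cost that does not grow with the density of the groups. Gaussian versions of this problem are studied by \citet{yuan} and \citet{ma}.

All of these methods take the partition as an input. That is reasonable for senators, whose parties are on record. For genes or brain regions, the groups are often what we hope to discover. The PMN model itself suggests a definition: the groups are the two sides of a \emph{sparse cut}, one that contains only a few edges at each variable.

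The obvious way to find such a cut is to learn the whole MN, which gives up the saving that motivated PMNs. Variable clustering offers alternatives. Methods that group variables with large sample correlations \citep{tan,devijver} need individually visible ties. Block models \citep{berthet,bunea} can use weak ties, but assume that the interactions or covariances are constant on blocks.

One could instead look for the balanced cut of least total weight. However, a sparse cut need not be light. A variable may have one cross-group edge of constant strength, and within-group edges of size $m^{-1/2}$ with arbitrary signs. The only visible edges are then the ones that \emph{cross} the partition, and the lightest cut can lie elsewhere even with unlimited data (Section~\ref{sec.hard}).

Can the partition be learned \emph{directly}, without learning the network? We show that it can, and that the sample complexity is $\Theta(m^{2/3})$. The condition number, the degree of the cut and the target accuracy affect only the constant in the upper bound. To our knowledge, no sublinear guarantee was previously known for this problem.

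Our starting point is an equation that characterizes sparse cuts and is linear in the unknown labels. Its squared residual has degree four in the covariance matrix, and our bound for estimating such a quantity over all partitions needs $m^{3/4}$ samples. The main step is to show that tests of degree three leave only $\exp(O(\sqrt m\log^2m))$ essentially different candidates. The quartic residual is affordable on this shorter list. A matching lower bound holds even when the cross-group edges are revealed to the learner.

Section~\ref{sec.back} gives the background and definitions. Section~\ref{sec.eq} derives the equation and simplifies its residual. The estimators are described in Section~\ref{sec.alg} and their guarantees in Section~\ref{sec.main}. Section~\ref{sec.hard} presents the networks behind the lower bound. Proofs are collected in the appendices.

\section{Background and Preliminaries}\label{sec.back}

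Throughout, we observe $n$ independent copies of $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^m$, where $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ for a known $\kappa$. The MN has an edge $uv$ exactly when the precision matrix $\Omega=\Sigma^{-1}$ has $\Omega_{uv}\ne0$. We call $\Omega_{uv}^2$ the \emph{weight} of the edge.

\subsection{Background and Motivation}

When $n\ll m$, the matrix $\Sigma$ cannot be estimated, but traces of its low powers can \citep{li,kong}. We need a version of this fact that holds uniformly over exponentially many statistics.

A \emph{word of degree $k$} is a product $P=M_0\Sigma M_1\cdots\Sigma M_k$, where the $M_i$ are known matrices of bounded spectral norm. Let $\Sh_1,\dots,\Sh_k$ be the sample second-moment matrices of $k$ independent batches of size $n_0\le m$. The \emph{split estimate} $\hat P$ replaces the $j$-th occurrence of $\Sigma$ by $\Sh_j$. Sums of words are estimated term by term.

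\begin{lem}\label{lem.trace}
Fix $k$, put $r=m/n_0$, and let $\log m\le t\le m^2/r^k$. Take at most $e^t$ words of degree at most $k$, chosen independently of the batches. With probability $1-O(1/m)$, all of them satisfy
\[
|\tr\hat P-\tr P|\le C\sqrt{t\,r^k}.
\]
\end{lem}

The proof is in Appendix~\ref{app.trace}. The traces of interest are of order $m$, and a search over partitions has $t\asymp m$. Statistics of degree $k$ therefore cost $m^{1-1/k}$ samples. Approximating $\Omega$ by a polynomial in $\Sigma$ would give an exponent that tends to one as the condition number or the accuracy grows. We want a description of sparse cuts whose degree is fixed.

\subsection{Definitions}

\paragraph{Notations.} The spectral, Frobenius and maximum-entry norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\max}$. For $m\times m$ matrices we use the normalized inner product $\ip PQ=\tr(P^\top Q)/m$ and its norm $\nm P$. A matrix is \emph{$d$-sparse} if every row and column has at most $d$ nonzero entries, where $d\ge1$. The constants $C,c>0$ may change from line to line. They depend only on the fixed model parameters, and not on $m$, $n$ or the tolerances $\varepsilon,\eta,\tau$. We assume that $m$ is large in terms of all fixed quantities.

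\paragraph{Sparse cuts.} A partition is a vector $\sigma\in\{\pm1\}^m$, and $D_\sigma=\diag(\sigma)$. It is \emph{$\alpha$-balanced} if both groups have at least $\alpha m$ members. Its cross-group interactions form the matrix $\Omega^\sigma=(\Omega-D_\sigma\Omega D_\sigma)/2$. We write $\operatorname{err}(\sigma,\sigma')$ for the fraction of differing labels, minimized over a global change of sign.

\begin{defini}[Excess]
The excess of a partition $\sigma$ is
\[
e_d(\sigma)=\min_F\ \frac1m\sum_{u<v:\ \sigma_u\ne\sigma_v,\ uv\notin F}\Omega_{uv}^2,
\]
where $F$ ranges over graphs of maximum degree at most $d$.
\end{defini}

Thus $e_d(\sigma)=0$ means that $X$ is a PMN for $\sigma$ with at most $d$ cross-group edges at each variable.

\section{A Linear Equation for Sparse Cuts}\label{sec.eq}

\subsection{Fundamental Properties}

A \emph{candidate} is a pair $h=(D,W)$ with $D$ diagonal and $W$ antisymmetric. Its \emph{residual} is
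\begin{equation}\label{eq.res}
R(h)=\Sigma D-D\Sigma-\Sigma W\Sigma=\Sigma\,(D\Omega-\Omega D-W)\,\Sigma .
\end{equation}

\begin{prop}\label{prop.eq}
For every $\sigma$, the minimum of $\nm{R(D_\sigma,W)}^2$ over $d$-sparse antisymmetric $W$ lies between $8\kappa^{-4}e_d(\sigma)$ and $8\kappa^4e_d(\sigma)$. The upper bound holds for some $W$ with $\|W\|_{\max}\le2\kappa$.
\end{prop}

This follows from \eqref{eq.res}, because $D_\sigma\Omega-\Omega D_\sigma$ has entries $(\sigma_u-\sigma_v)\Omega_{uv}$.

For a fixed $\sigma$, the equation $R=0$ is a rearrangement of the differential network equation of \citet{zhao}, applied to $X$ and $D_\sigma X$. A related equation appears in \citet{ma}. What matters here is that \eqref{eq.res} is linear in the labels and the edges jointly.

\subsection{Simplification of the Residual}

The loss $\nm{R(h)}^2$ has degree four in $\Sigma$. To lower the degree, we expand around a known symmetric \emph{pilot} matrix $A$ with $\kappa^{-1}I\preceq A\preceq\kappa I$. Put $E=\Sigma-A$. Then $R=R_0+R_1+R_2+R_3$, where
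\[
R_0=AD-DA-AWA,\quad R_1=-(D+AW)E,\quad R_2=-R_1^\top,\quad R_3=-EWE .
\]
Define a seminorm and two bilinear forms on candidates:
\begin{gather*}
\rho(h)^2=\nm{R_0(h)}^2+\nm{R_1(h)}^2,\qquad b(g,h)=\ip{R_0(g)+R_1(g)}{R(h)},\\
\chi(g,h)=\sum_{i\in\{0,1\}}\ \sum_{j\ne i}\ip{R_i(g)}{R_j(h)}.
\end{gather*}
They satisfy
\begin{equation}\label{eq.key}
b(h,h)=\rho(h)^2+\chi(h,h).
\end{equation}

\begin{prop}\label{prop.dec}
(a) Every candidate satisfies $\nm{R(h)}\le C\rho(h)$.

(b) The form $\chi(g,h)$ is a sum of $27$ terms $\pm\ip{U}{PU'Q}$. In each term, $U$ is one of the two components of $g$, and $U'$ is one of the two components of $h$. The matrices $P,Q$ depend only on $A$ and $E$, have spectral norm at most $\kappa^2$, and at least one of them is $E$, $AE$ or $EA$.
\end{prop}

The proof is in Appendix~\ref{app.dec}.

Neither $\rho$ nor $b$ is a usable loss on its own. The quantity $\rho^2$ has degree two and controls the residual, but it need not vanish at the true cut. The form $b(\cdot,h)$ has degree three and vanishes at the true cut, but it may also vanish elsewhere. By \eqref{eq.key}, the discrepancy is $\chi$. We cannot make $\chi$ small, since $E$ stays large when $n\ll m$. We can, however, make it carry little information.

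\begin{defini}[Flat Matrix]
Write $P=P^\flat+P^\sharp$, where $P^\sharp$ keeps the entries of modulus greater than $\tau$. The matrix $P$ is $(\tau,\eta)$-flat if $\nm{P^\sharp}\le\eta$.
\end{defini}

Suppose that $E$ and $AE$ are flat. For bounded sparse candidates, the function $\chi(\cdot,h)$ is then determined to accuracy $C\eta$ by $O(\eta^{-2}\tau^2m\log^2m)$ bits about $h$ (Lemma~\ref{lem.colour}). Two solutions of $b(\cdot,h)=0$ that share these bits are close in $\rho$, and hence have nearly the same residual. This is why only a few candidates need the quartic test.

\section{Estimating the Partition from Samples}\label{sec.alg}

Every step below uses fresh samples. Outside the pilot, the batch size is $n_0=\lfloor n/12\rfloor$, and we discard samples if necessary so that $n\le m$.

\paragraph{The pilot.} Given $(\tau,\eta)$, start from $A=I$ and repeat the following round. Compute $\Sh$ from $C\tau^{-2}\log m$ new samples. For $J\in\{I,A\}$, let $H_J$ keep the entries of $J(\Sh-A)$ of modulus at least $\tau/2$. Stop if $\nm{H_J}\le\eta/2$ for both choices. Otherwise, take a $J$ that violates this bound and replace $A$ by the Frobenius projection of $A+JH_J/(2\kappa^2)$ onto the symmetric matrices with spectrum in $[\kappa^{-1},\kappa]$.

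\begin{lem}\label{lem.pilot}
Let $0<\tau\le1$ and $m^{-1/6}\le\eta\le1$. With probability $1-O(1/m)$, the pilot stops after $O(\eta^{-2}\tau^{-2}\log m)$ samples, and $E$, $AE$ and $EA$ are $(\tau,\eta)$-flat.
\end{lem}

The proof, in Appendix~\ref{app.pilot}, is an energy decrement in the style of \citet{frieze}.

\paragraph{Screening all partitions.} Fix a small $\eta>0$. Let $\mathcal W$ be the set of $d$-sparse antisymmetric matrices with entries in $m^{-1}\mathbb Z\cap[-2\kappa,2\kappa]$.
\begin{enumerate}
\item Compute the pilot with parameters $(m^{-1/4},\eta)$.
\item For each $\sigma$, let $W_\sigma\in\mathcal W$ minimize the split estimate of
\[
\ell_\sigma(W)=\ip W{\Sigma W\Sigma}-2\ip W{\Sigma D_\sigma-D_\sigma\Sigma},
\]
and put $h_\sigma=(D_\sigma,W_\sigma)$.
\item Call $\sigma$ a \emph{survivor} if the split estimate of $b(h_{\sigma'},h_\sigma)$ has modulus at most $\eta^{1/3}$ for every $\sigma'$.
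\item Call two survivors \emph{close} if the split estimate of $\rho(h_\sigma-h_{\sigma'})^2$ is at most $\eta^{1/4}$. Choose a maximal set $\mathcal M$ of survivors, no two of which are close.
\item Accept $\nu\in\mathcal M$ if the split estimate of $\nm{R(h_\nu)}^2$ is at most $\eta^{1/5}$. Return the set $\mathcal F$ of survivors that are close to an accepted $\nu$.
\end{enumerate}

\paragraph{A spectral estimator.} Suppose that we have a graph $F$ of maximum degree at most $d$ that contains the cross-group edges, possibly among others. Let $\mathcal H$ be the space of candidates with $\tr D=0$ and $W$ supported on $F$. Its norm is given by $\nm h^2=\nm D^2+\nm W^2$.
\begin{enumerate}
\item Compute the pilot with parameters $(m^{-1/6},m^{-1/6})$.
\item Form the matrix of the split estimate of $b$ on $\mathcal H$. Let $\mathcal V$ be the span of the right singular vectors with the $\lceil m^{2/3}\log m\rceil$ smallest singular values.
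\item Find the unit vector $(\hat D,\hat W)\in\mathcal V$ that minimizes the split estimate of $\nm{R(h)}^2$. Return the signs of the diagonal entries of $\hat D$.
\end{enumerate}
The last two steps are eigenvalue problems of dimension $O(m)$, so the running time is polynomial.

\section{High-dimensional Partition Recovery Consistency}\label{sec.main}

Two assumptions make the partition identifiable.

\begin{assum}[Sparse Cut]\label{as.cut}
There is an $\alpha$-balanced partition $\sigma^*$ with $e_d(\sigma^*)=0$.
\end{assum}

\begin{assum}[Well-connected Groups]\label{as.conn}
For each group $V$ of $\sigma^*$, each $S\subset V$ with $|S|\le|V|/2$, and each graph $F$ of maximum degree at most $d$,
\[
\sum_{u\in S,\ v\in V\setminus S,\ uv\notin F}\Omega_{uv}^2\ge\gamma|S| .
\]
\end{assum}

The second assumption says that a group does not itself have a sparse cut. The constant $\gamma>0$ may be far smaller than the weight of a cross-group edge. No sign pattern, incoherence or minimum edge strength is required.

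Our first theorem needs neither assumption.

\begin{them}\label{thm.main}
For every $\kappa,d$ and $\varepsilon>0$ there are $\eta>0$ and $L$ with the following property. If $n\ge Lm^{2/3}$, then with probability $1-O(1/m)$ the screening procedure satisfies:
\begin{itemize}
\item Completeness: $\mathcal F$ contains every $\sigma$ with $e_d(\sigma)\le\eta$.
\item Soundness: every $\sigma\in\mathcal F$ has $e_d(\sigma)\le\varepsilon$.
\item Estimation: every $\sigma\in\mathcal F$ has $\nm{\tfrac12D_\sigma W_\sigma-\Omega^\sigma}^2\le\varepsilon$.
\end{itemize}
\end{them}

\begin{cor}\label{cor.main}
Suppose also that Assumptions~\ref{as.cut} and~\ref{as.conn} hold and that $\varepsilon<\alpha\gamma$. Then $\mathcal F$ has an $\alpha$-balanced member, and every such member $\hat\sigma$ satisfies $\operatorname{err}(\hat\sigma,\sigma^*)\le\varepsilon/\gamma$.
\end{cor}

Both are proved in Appendix~\ref{app.main}. The next theorem shows that the sample size is optimal up to a constant.

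\begin{them}\label{thm.lower}
There are absolute constants $\kappa_0,c_0>0$ such that the following holds for each fixed $d\ge1$ and all large $m$. Let $n\le c_0m^{2/3}$, and let $\hat\sigma$ be any estimator. Then there is a network with $\kappa=\kappa_0$, satisfying Assumptions~\ref{as.cut} and~\ref{as.conn} with $\alpha=1/3$ and $\gamma=1/60$, for which
\[
\mathbb P\big(\operatorname{err}(\hat\sigma,\sigma^*)>1/12\big)\ge1/2 .
\]
This remains true if the estimator is given $\Omega^{\sigma^*}$.
\end{them}

The construction is in Section~\ref{sec.hard} and the proof in Appendix~\ref{app.lower}. Finally, we turn to the efficient method.

\begin{them}\label{thm.spec}
Suppose that Assumptions~\ref{as.cut} and~\ref{as.conn} hold, and that $F$ has maximum degree at most $d$ and contains all cross-group edges. There is a constant $L$ such that, if $Lm^{2/3}\log m\le n\le m$, then with probability $1-O(1/m)$ the spectral estimator satisfies
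\[
\operatorname{err}(\hat\sigma,\sigma^*)\le C\,\frac{m\log m}{n^{3/2}} .
\]
\end{them}

The proof is in Appendix~\ref{app.spec}. The graph $F$ can be learned if every cross-group edge has $|\Sigma_{uv}|\ge\beta$ for a constant $\beta$. Thresholding a sample covariance matrix from $O(\log m)$ further samples at $\beta/2$ gives, with high probability, a suitable $F$ of degree at most $16\kappa^2/\beta^2$. Assumption~\ref{as.conn} must then hold for this degree. If the within-group weights tend to zero uniformly, raising $d$ to any constant costs at most a factor of two in $\gamma$. The networks in Theorem~\ref{thm.lower} have $\beta=1$, so the spectral estimator is optimal for this class up to a factor $\log m$.

These results concern Gaussian networks and allow a small fraction of wrong labels. We do not settle the sample complexity of exact recovery. We also do not know whether the rate $m^{2/3}$ can be attained in polynomial time without such a graph $F$.

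\section{A Hard Family of Networks}\label{sec.hard}

Let $p=2\lfloor m/6\rfloor$ and $q=m-2p$, so that $p\le q\le p+5$. The variables are $x,y\in\mathbb R^p$ and $z\in\mathbb R^q$. Draw the following independently:
\begin{itemize}
\item uniform labels $s\in\{\pm1\}^q$;
\item a uniformly random orthogonal projection $P_+$ of rank $p/2$, with $P_-=I-P_+$;
\item vectors $g_1,\dots,g_q\sim\mathcal N(0,I_p/p)$.
\end{itemize}
Put $w_j=P_{s_j}g_j$. Let $\Omega$ be the matrix of the quadratic form
\begin{equation}\label{eq.hard}
\|z\|^2+\|x-y\|^2+\Big\|P_+x-\sum_{s_j=+1}z_jw_j\Big\|^2+\Big\|P_-y-\sum_{s_j=-1}z_jw_j\Big\|^2 .
\end{equation}
One group consists of $x$ and the $z_j$ with $s_j=+1$. The other consists of $y$ and the remaining $z_j$. The only cross-group edges are the pairs $x_iy_i$, each with coefficient $-1$.

The true cut has weight $p$. The cut between $z$ and $(x,y)$ has weight $\sum_j\|w_j\|^2\approx p/2$, so minimizing weight does not find the groups. Moreover, each $z_j$ has exactly the same covariance with $x$ as with $y$. Its label depends on whether this covariance vector lies in the range of $P_+$ or of $P_-$, and these subspaces are unknown.

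\appendix

\section{Proof of Lemma~\ref{lem.trace}}\label{app.trace}

Let $\mathbf X$ be the $n_0\times m$ data matrix of one batch, and let $G$ be a fixed matrix. By the Hanson--Wright inequality and Gaussian concentration \citep{vershynin}, each of the following holds with probability at least $1-2e^{-t}$:
\begin{align}
|\tr G(\Sh-\Sigma)|&\le C\big(\|G\|_{\rm F}\sqrt{t/n_0}+\|G\|\,t/n_0\big),\label{eq.hw}\\
\|\mathbf XG\|_{\rm F}&\le C\big(\sqrt{n_0}\,\|G\|_{\rm F}+\sqrt t\,\|G\|\big).\notag
\end{align}
Outside one event of probability $O(e^{-m})$, which we discard here and in Appendix~\ref{app.spec}, all batches have $\|\mathbf X\|\le C\sqrt m$. Then $\|\Sh\|\le Cr$, and the second inequality gives
\begin{equation}\label{eq.mult}
\|\Sh G\|_{\rm F}\le C\sqrt r\,\big(\|G\|_{\rm F}+\sqrt{t/n_0}\,\|G\|\big).
\end{equation}
We apply \eqref{eq.hw} and \eqref{eq.mult} a bounded number of times per word, conditionally on the other batches and with $2t$ in place of $t$. The total failure probability is $O(e^{-t})=O(1/m)$.

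The split estimate $G$ of a word of degree $j\le k$ has $\|G\|\le Cr^j$. It also has $\|G\|_{\rm F}\le C\sqrt{mr^j}$. This follows by induction from \eqref{eq.mult}, because $tr^j\le m^2$ implies $(t/n_0)r^{2j-2}\le mr^{j-1}$.

Now replace the matrices $\Sh_j$ in $\hat P$ by $\Sigma$, one at a time. Each replacement changes the trace by $\tr G(\Sh_j-\Sigma)$, where $G$ is a split estimate of degree at most $k-1$ that is independent of $\Sh_j$. By \eqref{eq.hw}, the change is at most
\[
C\big(\sqrt{tr^k}+tr^k/m\big)\le C\sqrt{tr^k}.\tag*{\qedsymbol}
\]

\section{Proof of Proposition~\ref{prop.dec}}\label{app.dec}

(a) Since $\nm{R_2}=\nm{R_1}$, it suffices to bound $R_3$. The definition of $R_0$ gives $D+AW=(AD-R_0)A^{-1}$. Multiplying by $E$ on the right and rearranging,
\[
N:=DA^{-1}E=A^{-1}(R_0A^{-1}E-R_1).
\]
Hence $\nm N\le C\rho(h)$. We also have $W=DA^{-1}-A^{-1}D-A^{-1}R_0A^{-1}$, so
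\[
EWE=EN-N^\top E-EA^{-1}R_0A^{-1}E .
\]
The claim follows from $\|E\|,\|A^{-1}\|\le\kappa$.

(b) The matrices $R_0,R_1,R_2,R_3$ consist of $3,2,2,1$ terms respectively. Each term is $\pm P_1UQ_1$ with $U\in\{D,W\}$ and $P_1,Q_1\in\{I,A,E\}$. This gives $3\cdot5+2\cdot6=27$ products of the form
\[
\ip{P_1UQ_1}{P_2U'Q_2}=\ip{U}{(P_1P_2)\,U'\,(Q_2Q_1)} .
\]
The factor $E$ occurs on neither side in $R_0$, only on the right in $R_1$, only on the left in $R_2$, and on both sides in $R_3$. So when $i\ne j$, exactly one of $P_1,P_2$ is $E$, or exactly one of $Q_1,Q_2$ is $E$. The corresponding product is $E$, $AE$ or $EA$. \qed

\section{Proof of Lemma~\ref{lem.pilot}}\label{app.pilot}

By \eqref{eq.hw}, in each round we have $\|J(\Sh-\Sigma)\|_{\max}\le\tau/4$ for both choices of $J$, except with probability $m^{-2}$. Each nonzero entry of $H_J$ then differs from the corresponding entry of $JE$ by at most half its own modulus. Hence $\ip{H_J}{JE}\ge\nm{H_J}^2/2$.

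We project onto a convex set that contains $\Sigma$. After an update, the squared error is therefore at most
\[
\nm{E-JH_J/(2\kappa^2)}^2\le\nm E^2-\frac{\nm{H_J}^2}{4\kappa^2}\le\nm E^2-\frac{\eta^2}{16\kappa^2}.
\]
Initially $\nm E^2\le\kappa^2$, so there are at most $16\kappa^4/\eta^2+1$ rounds.

In the last round, an entry of $JE$ of modulus greater than $\tau$ has modulus at most $4/3$ times that of the corresponding entry of $H_J$. Thus $\nm{(JE)^\sharp}\le\eta$. Finally, $EA=(AE)^\top$. \qed

\section{Proof of Theorem~\ref{thm.main} and Corollary~\ref{cor.main}}\label{app.main}

Let $\mathcal U$ be the set of all $d$-sparse matrices with entries in $m^{-1}\mathbb Z\cap[-2\kappa,2\kappa]$. It contains $\mathcal W$ and every $D_\sigma$. The following lemma uses Maurey's sampling argument \citep{pisier}.

\begin{lem}\label{lem.colour}
Let $\|P\|,\|Q\|\le\kappa^2$, let one of $P,Q$ be $(\tau,\eta)$-flat, and suppose that $\pi:=\tau^2\eta^{-2}\log m\le1$. Then $\mathcal U$ can be coloured with at most $\exp(C\pi m\log m)$ colours so that
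\[
|\ip{U}{P(U_1-U_2)Q}|\le C\eta
\]
whenever $U_1,U_2$ have the same colour and $U$ is a difference of two members of $\mathcal U$.
\end{lem}

\begin{proof}
By transposing if necessary, we may assume that $P$ is flat. Split $P=P^\flat+P^\sharp$ at level $\tau$, and $Q=Q^\flat+Q^\sharp$ at level $\tau/\eta$. Put $U'=U_1-U_2$. The rows and columns of $U$ and $U'$ have $\ell_1$ norm at most $4\kappa d$. So both matrices have bounded spectral norm, and $|\ip UY|\le C\|Y\|_{\max}$ for every $Y$.

First, $|\ip U{P^\sharp U'Q}|\le\nm U\,\nm{P^\sharp}\,\|U'Q\|\le C\eta$.

Second, $\|P^\flat U'\|_{\max}\le C\tau$, and every column of $Q^\sharp$ has $\ell_1$ norm at most $\kappa^4\eta/\tau$. Hence $\|P^\flat U'Q^\sharp\|_{\max}\le C\eta$.

It remains to control $P^\flat U'Q^\flat$. Given $U_1\in\mathcal U$, keep each nonzero entry independently with probability $\pi$ and divide it by $\pi$. Call the result $\tilde U$. The $(i,j)$ entry of $P^\flat(\tilde U-U_1)Q^\flat$ is a sum of independent centred variables. Each is bounded by $2\kappa\tau^2/(\eta\pi)=2\kappa\eta/\log m$. Their total variance is at most
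\[
\frac{\tau^2}{\pi}\sum_{u,v}(U_1)_{uv}^2Q_{vj}^2\le\frac{C\eta^2}{\log m}.
\]
Bernstein's inequality and a union bound give $\|P^\flat(\tilde U-U_1)Q^\flat\|_{\max}\le C\eta$ with probability at least $3/4$. By Markov's inequality, $\tilde U$ has at most $4\pi dm$ nonzero entries with probability at least $3/4$.

Choose an outcome with both properties as the colour of $U_1$. There are at most $(Cm^3)^{4\pi dm}$ colours, and equal colours imply $\|P^\flat U'Q^\flat\|_{\max}\le C\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
We choose $\eta$ small in terms of $\kappa,d,\varepsilon$, and then choose $L$ large.

\emph{Accuracy of Steps 1--4.} The pilot uses $O(\eta^{-2}\sqrt m\log m)\le n_0$ samples. We apply Lemma~\ref{lem.trace} to each later step, conditionally on the earlier ones, with $r\le Cm^{1/3}/L$. Steps 2 and 4 have $k=2$ and $t=O(m\log m)$, so $tr^2/m^2\to0$. Step 3 involves $4^m$ pairs, so it has $k=3$ and $t=O(m)$, and $tr^3/m^2\le C/L^3$. Thus all estimates in these steps have error at most $\eta$.

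\emph{Size of $\mathcal M$.} Apply Lemma~\ref{lem.colour} to each of the $27$ terms of $\chi$. Colour $\sigma$ by the resulting list of colours of the components of $h_\sigma$. Let $\sigma,\sigma'$ be survivors of the same colour, and put $g=h_\sigma-h_{\sigma'}$. Then $|\chi(g,g)|\le C\eta$. By bilinearity and Step 3, $|b(g,g)|\le4(\eta^{1/3}+\eta)$.

Now \eqref{eq.key} gives $\rho(g)^2\le C\eta^{1/3}$, so $\sigma$ and $\sigma'$ are close. The members of $\mathcal M$ therefore have distinct colours, and
\[
\log|\mathcal M|\le t:=C\eta^{-2}\sqrt m\log^2m .
\]
For this $t$ we have $tr^4/m^2=O(\eta^{-2}m^{-1/6}\log^2m)\to0$. So the estimates in Step 5 also have error at most $\eta$.

\emph{Soundness and estimation.} Let $\sigma$ be close to an accepted $\nu$. By Proposition~\ref{prop.dec}(a),
\[
\nm{R(h_\sigma)}\le\nm{R(h_\nu)}+C\rho(h_\sigma-h_\nu)\le C\eta^{1/10}.
\]
Proposition~\ref{prop.eq} gives $e_d(\sigma)\le C\eta^{1/5}\le\varepsilon$. The estimation bound follows from \eqref{eq.res} and the identity
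\[
\Omega^\sigma-\tfrac12D_\sigma W_\sigma=\tfrac12D_\sigma(D_\sigma\Omega-\Omega D_\sigma-W_\sigma).
\]

\emph{Completeness.} Let $e_d(\sigma)\le\eta$. Rounding the matrix in Proposition~\ref{prop.eq} towards zero gives $W^\circ\in\mathcal W$ with $\nm{R(D_\sigma,W^\circ)}\le C\sqrt\eta$. With $Y=W_\sigma-W^\circ$,
\[
2\eta\ge\ell_\sigma(W_\sigma)-\ell_\sigma(W^\circ)=\ip Y{\Sigma Y\Sigma}-2\ip Y{R(D_\sigma,W^\circ)}\ge\kappa^{-2}\nm Y^2-C\sqrt\eta\,\nm Y .
\]
Hence $\nm Y\le C\sqrt\eta$ and $\nm{R(h_\sigma)}\le C\sqrt\eta$. It follows that $|b(h_{\sigma'},h_\sigma)|\le C\sqrt\eta$ for all $\sigma'$, so $\sigma$ survives.

By maximality, $\sigma$ is close to some $\nu\in\mathcal M$, possibly itself. Proposition~\ref{prop.dec}(a) gives $\nm{R(h_\nu)}^2\le C\eta^{1/4}$. So $\nu$ is accepted and $\sigma\in\mathcal F$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.main}]
Completeness gives $\sigma^*\in\mathcal F$. Let $\hat\sigma\in\mathcal F$ be $\alpha$-balanced. In each true group, take the set of variables that carry the minority label of $\hat\sigma$. Apply Assumption~\ref{as.conn} to these two sets, with the graph that attains $e_d(\hat\sigma)$. Their total size is at most $\varepsilon m/\gamma<\alpha m$. Since $\hat\sigma$ is balanced, the two majority labels differ. So, up to a global sign, only the two minority sets are mislabelled.
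\end{proof}

\section{Proof of Theorem~\ref{thm.lower}}\label{app.lower}

Draw the network as in Section~\ref{sec.hard}. Put
\[
u=x-y,\qquad v=P_+x+P_-y,\qquad \xi=v-\sum_jz_jw_j .
\]
The last two terms of \eqref{eq.hard} involve orthogonal subspaces, so \eqref{eq.hard} equals $\|z\|^2+\|u\|^2+\|\xi\|^2$. Thus $z,u,\xi$ are independent standard Gaussian vectors, and $x=v+P_-u$, $y=v-P_+u$.

\paragraph{The assumptions hold with probability $1-o(1)$.} By standard tail bounds, with this probability:
\begin{itemize}
\item the matrix with columns $w_j$ has spectral norm at most an absolute constant;
\item each label occurs between $0.45p$ and $0.55p$ times in $s$;
\item all diagonal entries of $P_\pm$, which are $\mathrm{Beta}(p/4,p/4)$, are at least $1/4$;
\item all entries satisfy $(w_j)_i^2\le C(\log p)/p$.
\end{itemize}
The first property bounds the map $(x,y,z)\mapsto(u,\xi,z)$ and its inverse, which gives $\kappa_0$. The second gives Assumption~\ref{as.cut}. Note also that $\operatorname{Cov}(x_i,y_i)=\operatorname{Var}(v_i)\ge1$.

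For Assumption~\ref{as.conn} we treat the first group; the second is symmetric. Let it contain $q_+$ of the variables $z_j$. We use only the edges $x_iz_j$, which have weight $(w_j)_i^2$.

Consider a rectangle of such pairs $(i,j)$ with area $a$. Given $P_+$ and $s$, its total weight times $p$ is a combination of independent $\chi^2_1$ variables. The coefficients lie in $[0,1]$ and have sum $\mu\ge a/4$. Such a combination is below $\mu/2$ with probability at most $e^{-\mu/16}$ \citep[Lemma 1]{laurent}. So the weight is at least $a/(8p)$, except with probability $e^{-a/64}$. By a union bound, this holds for all full rows, all full columns, and all rectangles with $a\ge p^{3/2}/7$.

Let $S$ contain at most half of the group. If $|S|\le\sqrt p$, each member of $S$ has incident weight at least $1/20$, of which only $O((\log p)/\sqrt p)$ stays inside $S$.

If $|S|>\sqrt p$, let $S$ contain fractions $\theta_1$ of the $x_i$ and $\theta_2$ of the group's $z_j$. Then $\min(\theta_1,\theta_2)\le1/2$. One of the two rectangles that leave $S$ therefore has area at least
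\[
\tfrac12pq_+\max(\theta_1,\theta_2)\ge\frac{pq_+|S|}{2(p+q_+)}\ge\frac{p|S|}7 ,
\]
and so has weight at least $|S|/56$.

In both cases, deleting a graph of degree $d$ removes weight at most $Cd|S|(\log p)/p$. Hence Assumption~\ref{as.conn} holds with $\gamma=1/60$.

\paragraph{The law of the data.} Let $Z,U,V$ be the matrices whose rows are the $n$ samples of $z,u,v$. Put $O=P_+-P_-$ and $\mathcal S=(Z,U,UO)$. The data are a function of $(\mathcal S,V)$, and $\mathcal S$ is independent of $s$. The matrix $\Omega^{\sigma^*}$ is the same for all networks in the family, so it carries no information.

Integrate out the $g_j$. Given $Z,U,s,O$, the matrix $V$ is centred Gaussian with covariance
\[
\Psi\otimes I+\Delta\otimes O,\qquad \Psi=I+\frac{ZZ^\top}{2p},\qquad \Delta=\frac{Z\diag(s)Z^\top}{2p}.
\]
We work on the event $\|Z\|^2\le2p$, which depends only on $\mathcal S$ and has probability $1-o(1)$. Since $\pm\Delta\preceq\Psi-I$, the matrix $\Gamma=\Psi^{-1/2}\Delta\Psi^{-1/2}$ has $\|\Gamma\|\le1/2$.

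The row spaces of $UP_+$ and $UP_-$ are determined by $\mathcal S$. Almost surely each has dimension $n$, and $O$ acts on them as $+1$ and $-1$. Their orthogonal complement has dimension $p'=p-2n$. By rotation invariance, the restriction $O'$ of $O$ to this complement is, given $\mathcal S$, uniform among symmetric orthogonal matrices of trace zero.

Choose a basis adapted to these three subspaces. Given $(\mathcal S,s)$, the matrix $\Psi^{-1/2}V$ then has three independent parts. There are $n$ columns with law $\mathcal N(0,I+\Gamma)$, another $n$ columns with law $\mathcal N(0,I-\Gamma)$, and a block with law $\Ex_{O'}\mathcal N(0,I+\Gamma\otimes O')$.

\paragraph{The information bound.} We bound the Kullback--Leibler divergence of this law from the standard Gaussian law. The first $2n$ columns contribute
\[
-\tfrac n2\log\det(I-\Gamma^2)\le n\tr\Gamma^2 .
\]
For the last block, the divergence is at most the logarithm of the second moment of the likelihood ratio. Let $O''$ be an independent copy of $O'$. A Gaussian integral shows that the second moment equals
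\begin{align*}
\Ex\det(I-\Gamma^2\otimes O'O'')^{-1/2}&=\Ex\exp\sum_{k\ge1}\frac{\tr(\Gamma^{2k})\,\tr\big((O'O'')^k\big)}{2k}\\
&\le e^{p\tr\Gamma^4}\ \Ex\exp\big(\tfrac12\tr(\Gamma^2)\tr(O'O'')\big).
\end{align*}
Given $O'$, write $O''=TO'T^\top$ with $T$ uniform on $SO(p')$. Then $\tr(O'O'')$ is a centred function of $T$ that is $2\sqrt{p'}$-Lipschitz in Frobenius norm. A centred $K$-Lipschitz function $\phi$ on $SO(p')$ satisfies $\Ex e^{\lambda\phi}\le e^{C\lambda^2K^2/p'}$ \citep[Chapter 5]{meckes}. So the last expectation is at most $\exp(C(\tr\Gamma^2)^2)$.

We have $(\tr\Gamma^2)^2\le p\tr\Gamma^4$, and the Schatten norms of $\Gamma$ are at most those of $\Delta$. The total divergence is therefore at most $C(n\tr\Delta^2+p\tr\Delta^4)$. With $Z_j$ denoting the columns of $Z$, averaging over the signs gives
\begin{align*}
\Ex\tr\Delta^2&=\frac{qn(n+2)}{4p^2},\\
\Ex\tr\Delta^4&\le\frac3{(2p)^4}\sum_{j,k}\Ex\,\|Z_j\|^2\|Z_k\|^2(Z_j^\top Z_k)^2\le\frac{C(q^2n^3+qn^4)}{p^4}.
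\end{align*}
Mutual information is at most the average divergence from any reference law. Hence the information between $s$ and $V$ given $\mathcal S$, integrated over the event $\|Z\|^2\le2p$, is at most $Cn^3/p$. Here $C$ is absolute.

\paragraph{Conclusion.} If $\operatorname{err}(\hat\sigma,\sigma^*)\le1/12$, then $\hat\sigma$ determines $s$ up to sign with at most $q/4$ errors. A fixed guess achieves this with probability at most $2e^{-q/8}$. Fano's inequality, applied conditionally on $\mathcal S$, bounds the average probability of success by
\[
\frac{Cn^3/p+\log2}{q/8-\log2}+o(1).
\]
This is at most $1/4$ when $n\le c_0m^{2/3}$ and $c_0$ is small. The networks that violate the assumptions have probability $o(1)$. So some network that satisfies them has success probability at most $1/2$. \qed

\section{Proof of Theorem~\ref{thm.spec}}\label{app.spec}

Put $r=m/n_0$, $t=\lceil m^{2/3}\log m\rceil$ and $\delta=m(\log m)/n_0^{3/2}$. Then $t\le n_0$ and $\delta\to0$. Let $f(g,h)=\ip{R(g)}{R(h)}$. Both $b$ and $f$ are sums of forms $\pm\ip U{PU'Q}$, where $P$ and $Q$ are words of degree at most two. The total degree is at most three, except for the term $\ip W{\Sigma^2W'\Sigma^2}$ in $f$.

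\begin{lem}\label{lem.op}
With probability $1-O(1/m)$, the split estimate of each form of total degree at most three has operator norm error at most $C\delta$ on $\mathcal H$. The same holds for the quartic form on $\mathcal V$.
\end{lem}

\begin{proof}
By K\"onig's edge-colouring theorem, the diagonal together with $F$ is covered by $d+1$ permutation matrices $\Pi_a$. So a matrix supported there can be written as $U=\sum_aD_a\Pi_a$, with $D_a$ diagonal and $\sum_a\nm{D_a}^2=\nm U^2$. Let $\circ$ denote the entrywise product. Since
\[
\tr\big(\diag(u)P\diag(v)Q\big)=u^\top(P\circ Q^\top)v ,
\]
it suffices for the first claim to bound $\|\hat P\circ\hat Q-P\circ Q\|$ for words of the stated degrees.

We replace one batch at a time by $\Sigma$, starting with a word of degree one if there is one. After exchanging the words if necessary, each step has $\hat Q=K\Sh M$, where $M$ is deterministic and bounded. Moreover, one of the following holds:
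\begin{itemize}
\item[(i)] $K$ is deterministic, and $\hat P$ contains at most two batches;
\item[(ii)] $K$ contains one batch, and $\hat P$ is deterministic.
\end{itemize}
A split estimate with $j$ batches has spectral norm at most $Cr^j$. By \eqref{eq.mult}, applied to vectors, all its rows and columns have length at most $Cr^{j/2}$ with probability $1-O(1/m)$.

Condition on the other batches. Then $\hat P\circ\hat Q$ is the average of $n_0$ independent copies of
\[
Y=\diag(u)\,\hat P\,\diag(v),\qquad u=KX,\quad v=M^\top X .
\]
Truncate $Y$ to the event that $\|v\|_\infty^2\le C\log m$ and that $\|u\|_\infty^2$ is at most $C\log m$ in case (i), or $Cr\log m$ in case (ii). This event fails with probability at most $m^{-20}$. Truncation therefore changes no summand with probability $1-O(1/m)$, and changes the mean by $O(1/m)$.

The truncated matrix has $\|Y\|\le Cr^2\log m$, and
\[
\Ex YY^\top\preceq C\log m\ (\Ex uu^\top)\circ(\hat P\hat P^\top).
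\]
Schur's inequality states that $\|G\circ G'\|\le\|G\|\max_iG'_{ii}$ for positive semidefinite $G,G'$. In both cases it gives $\|\Ex YY^\top\|\le Cr^2\log m$. The same argument gives this bound for $\Ex Y^\top Y$. By the matrix Bernstein inequality \citep[Theorem 1.6]{tropp}, the average deviates from its mean by at most
\[
C\Big(\sqrt{r^2\log^2m/n_0}+r^2\log^2m/n_0\Big)\le C\delta
\]
with probability $1-O(1/m)$. This proves the first claim.

For the quartic form, put $N=\Sh_1\Sh_2-\Sigma^2$ and $N'=\Sh_3\Sh_4-\Sigma^2$. These are independent of each other and of $\mathcal V$. The error is
\[
\ip W{NW'\Sigma^2}+\ip W{\Sigma^2W'N'}+\ip W{NW'N'} .
\]
The first claim covers the first two terms. For the third, write $N'=\Sh_3(\Sh_4-\Sigma)+(\Sh_3-\Sigma)\Sigma$. For fixed $G$ and $1\le t'\le Cn_0$, \eqref{eq.hw} and \eqref{eq.mult} give
\begin{equation}\label{eq.two}
|\tr GN'|\le C\|G\|_{\rm F}\sqrt{t'm}/n_0
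\end{equation}
except with probability $Ce^{-t'}$. The same bound holds for $N$. Applying it to each entry gives $\|N\|_{\max}\le C\sqrt{m\log m}/n_0$.

For $d$-sparse $W,W'$ with $\nm W,\nm{W'}\le1$, the Cauchy--Schwarz inequality gives $\|W^\top NW'\|_{\rm F}\le dm\|N\|_{\max}$. Condition on $N$. Apply \eqref{eq.two}, with $G=W^\top NW'$ and $t'=6t$, to all pairs in a $1/4$-net of the unit sphere of $\mathcal V$. Such a net exists with at most $9^t$ points. The third term therefore has operator norm at most
\[
Cm\sqrt{t\log m}/n_0^2\le C\delta
\]
on $\mathcal V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.spec}]
Let $\bar\sigma$ be the mean of $\sigma^*$. Let $h^*\in\mathcal H$ be the unit vector proportional to
\[
(D_{\sigma^*}-\bar\sigma I,\ D_{\sigma^*}\Omega-\Omega D_{\sigma^*}).
\]
Then $R(h^*)=0$. By balance, the diagonal part of $h^*$ has the signs of $\sigma^*$, and its entries have modulus at least $c$.

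\emph{A spectral gap.} Let $h=(D,W)\in\mathcal H$. Let $D_0$ replace each diagonal entry of $D$ by the mean over its group. In each group, the edges outside $F$ have edge expansion at least $\gamma$ and weighted degree at most $\kappa^2$. By Cheeger's inequality, their Laplacian has spectral gap at least $\gamma^2/(2\kappa^2)$. Since $W$ vanishes outside $F$, \eqref{eq.res} gives
\[
\nm{D-D_0}\le C\nm{D\Omega-\Omega D-W}\le C\nm{R(h)}.
\]
Consequently $\nm{W-(D_0\Omega-\Omega D_0)}\le C\nm{R(h)}$ as well. The pair $(D_0,D_0\Omega-\Omega D_0)$ is a multiple of $h^*$, because $\tr D_0=0$. Thus
\begin{equation}\label{eq.gap}
\operatorname{dist}(h,\mathbb Rh^*)\le C\nm{R(h)}\le C\rho(h).
\end{equation}

\emph{The subspace $\mathcal V$ nearly contains $h^*$.} Consider a term $\ip U{PU'Q}$ of $\chi$ with $P$ flat; the other case is symmetric. Use the orthonormal basis $\sqrt m\,e_ie_j^\top$, indexed by the diagonal and the ordered pairs in $F$. In this basis the form has entries $P_{iu}Q_{vj}$. Since $\tau=\eta=m^{-1/6}$, the sum of their squares is at most
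\[
(d+1)^2\big(\tau^2\|Q\|_{\rm F}^2+\|Q\|_{\max}^2\|P^\sharp\|_{\rm F}^2\big)\le Cm^{2/3}.
\]
So $\chi$ has squared Hilbert--Schmidt norm at most $Cm^{2/3}$ on $\mathcal H$.

By \eqref{eq.gap}, $\rho(h)^2\ge c_1\nm h^2$ on the orthogonal complement of $h^*$, for a constant $c_1>0$. The symmetric part of $\chi$ has at most $Cm^{2/3}$ eigenvalues below $-c_1/2$. Let $\hat b$ be the split estimate of $b$. By \eqref{eq.key} and Lemma~\ref{lem.op}, $\hat b(h,h)\ge(c_1/4)\nm h^2$ on a subspace of codimension at most $Cm^{2/3}\le t$.

Hence all singular values of $\hat b$, apart from the $t$ smallest, are at least $c_1/4$. On the other hand $b(\cdot,h^*)=0$, so $\hat b(\cdot,h^*)$ has norm at most $C\delta$. Therefore $\operatorname{dist}(h^*,\mathcal V)\le C\delta$.

\emph{The last step.} The subspace $\mathcal V$ thus contains a unit vector $h$ with $f(h,h)\le C\delta^2$. By Lemma~\ref{lem.op}, the minimizer $\hat h=(\hat D,\hat W)$ has $f(\hat h,\hat h)\le C\delta$. By \eqref{eq.gap}, $\nm{\hat h-h^*}^2\le C\delta$ after a change of sign if necessary. Each wrong label adds at least $c/m$ to this squared distance, so $\operatorname{err}(\hat\sigma,\sigma^*)\le C\delta$.
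\end{proof}

\end{document}
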